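# The Optimal Additive Error for Active Learning of Single Neuron Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Known distribution-free guarantees for actively learning a single neuron $f(\langle w,x\rangle)$ under adversarial noise carry an additive error $\varepsilon\|Xw^*\|_2^2$. Gajjar, Hegde and Musco showed that this term cannot simply be deleted. We determine what it can be replaced by.

For every continuous, piecewise monotone $f$ and every additive term $\sum_i\phi(\langle x_i,w^*\rangle)^2$ with $\phi$ growing away from the origin, we show that the non-adaptive label complexity in high dimension is $\kappa^2d$, up to logarithmic factors and a constant rescaling of $\phi$. Here $\kappa$ is an explicit one-dimensional distortion of $(f,\phi)$. One sampling scheme, independent of $f$ and $\phi$, matches the lower bound in every case. A companion formula gives the limits of leverage score sampling.

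For the ReLU, the best additive term involves only the negative part of $Xw^*$. For the sigmoid $\tanh$, it counts the saturated data points. In particular, $\tanh$ admits additive error $\varepsilon\|y\|_2^2$. This takes $\tilde\Theta(\frac d\varepsilon\log\frac{\varepsilon n}{d})$ non-adaptive labels, and no bounded number of leverage score samples achieves it.

## 1 Introduction

We study the problem of fitting a model $f(\langle w,x\rangle)$ when data points are free but labels are expensive, as they are when each label is the output of a PDE solver. We are given $X\in\mathbb R^{n\times d}$ and may query entries of an arbitrary vector $y\in\mathbb R^n$. For $L$-Lipschitz $f$, Gajjar, Hegde and Musco [1] proved that $\tilde O(d^2/\varepsilon^4)$ leverage score samples give a vector $\hat w$ with

$$\|f(X\hat w)-y\|_2^2\le C\left(\|f(Xw^*)-y\|_2^2+\varepsilon L^2\|Xw^*\|_2^2\right).\tag{1}$$

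They also showed that, without the last term, the ReLU requires $\Omega(2^d)$ queries.

Later work has reduced the number of samples and the constant $C$, but has kept the additive term [2, 3, 4]. That term can be far larger than the signal. For a sigmoid, $\|Xw^*\|_2$ grows without bound as the transition becomes sharper, while the labels stay bounded. The experiments in [1] report error relative to $\|y\|_2^2$, which (1) does not control. One of them also uses the non-Lipschitz $f(t)=e^t$, which (1) does not cover.

We therefore ask: *for a given non-linearity, which additive terms can be achieved with a near-linear number of labels?*

### 1.1 Our Contributions

Throughout, $f$ is continuous and $f(0)=0$. A *penalty* is a lower semicontinuous function $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=0$ that is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$.

**Problem 1 (Regression with a Prescribed Additive Term).** Let
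$$\operatorname{cost}(w)=\|f(Xw)-y\|_2^2+\|\phi(Xw)\|_2^2 .$$
An algorithm *achieves $(C,\phi)$* on $X$ if, for every $y$ and every $w^*$, its output satisfies $\|f(X\hat w)-y\|_2^2\le C\cdot\operatorname{cost}(w^*)$ with probability at least $9/10$. How many queries does this take?

Guarantee (1) is the case $\phi(t)=\sqrt\varepsilon L|t|$. It is stated in [1] for a minimizer $w^*$, but the proof there applies to any fixed $w^*$. A *design* is a randomized algorithm that chooses all of its queries before seeing any label. The algorithms of [1, 2, 3, 4] are all designs.

To state the answer, thicken the graph of $f$ into the band between $f-\phi$ and $f+\phi$. We compare the rise that the band forces in one place with the rise that it allows in another.

**Definition 1 (Distortion).** Let $D^\pm(a,b)=|f(a)-f(b)|\pm(\phi(a)+\phi(b))$. The distortion $\kappa(f,\phi)$ is the least $\kappa\ge1$ such that

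$$D^-(a,b)\cdot\min\left(1,\frac{|a'-b'|}{|a-b|}\right)\le\kappa\cdot D^+(a',b')\qquad\text{for all }a\ne b\text{ and all }a',b'.$$

It is $\infty$ if there is no such number. We define $\kappa_{\rm lev}(f,\phi)$ in the same way, with the minimum replaced by the ratio $|a'-b'|/|a-b|$.

We always have $\kappa\le\kappa_{\rm lev}$. When $\phi=0$, $\kappa_{\rm lev}$ is the usual bi-Lipschitz distortion. We say $f$ has *$q$ monotone pieces* if $\mathbb R$ is a union of $q$ closed intervals on each of which $f$ is monotone.

**Theorem 1 (Main Result).** Let $f$ have $q$ monotone pieces and let $\phi$ be a penalty.

**(a)** Let $C\ge1$, $A=5\sqrt C$ and $1\le k<\kappa(f,A\phi)^2/A^2$. For every sufficiently large $d$ there is a matrix with $d$ columns and at most $d^2$ rows on which every design achieving $(C,\phi)$ makes
$$\Omega\left(\frac{kd}{q^2\log k}\right)\text{ queries.}$$

**(b)** If $\kappa=\kappa(f,\phi)<\infty$, then Algorithm 1 achieves $(C_0,\phi)$ on every $X$, for an absolute constant $C_0$, with
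$$O\left(\kappa^2d\cdot\log\frac{n}{\kappa^2d}\cdot\log^2(q\kappa d\log n)\right)\text{ queries.}$$
Its sampling distribution depends only on $X$ and the query budget.

No Lipschitz assumption is made. To see how the two parts fit together, fix $C$ and $q$. Suppose some design, tailored to $f$ and $\phi$, achieves $(C,\phi)$ with $Kd$ queries whenever $d$ is large and $n\le d^2$. Part (a) gives $\kappa(f,A\phi)^2=O(K\log K)$. By part (b), Algorithm 1 then achieves the same additive term, with a larger constant, using $\tilde O(Kd\log n)$ queries.

The second distortion plays the same role for the sampling method of [1].

**Theorem 2 (Leverage Score Sampling).** Let $f$ be any continuous function and let $\phi$ be a penalty.

**(a)** Let $C\ge1$, $A=5\sqrt C$, $1\le k<\kappa_{\rm lev}(f,A\phi)^2/A^2$ and $d\ge2$. There is a matrix with $d$ columns on which achieving $(C,\phi)$ takes $\Omega(d\min(k,d))$ leverage score samples, however the labels are processed.

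**(b)** If $\kappa_{\rm lev}=\kappa_{\rm lev}(f,\phi)<\infty$, then $O(\kappa_{\rm lev}^2d\log^2(\kappa_{\rm lev}d))$ leverage score samples suffice to achieve $(C_0,\phi)$ on every $X$.

Section 4 derives the following consequences, where $t_-=\max(-t,0)$.

| $f$ | Additive term | Queries | Method |
|---|---|---|---|
| $L$-Lipschitz | $\varepsilon L^2\lVert Xw^*\rVert_2^2$ | $\tilde O(d/\varepsilon)$ | leverage scores |
| ReLU, absolute value | $\varepsilon\lVert(Xw^*)_-\rVert_2^2$ | $\tilde O(d/\varepsilon)$ | leverage scores |
| $\tanh$ | $\varepsilon\cdot\#\{i:\lvert\langle x_i,w^*\rangle\rvert>\frac14\ln\frac1\varepsilon\}$ | $\tilde O(d\log(n)/\varepsilon)$ | Algorithm 1 |
| $e^t-1$ | any with $\phi(t)=o(e^t)$ as $t\to+\infty$ | $\Omega(d^2/\log d)$ | every design |

We also show that the ReLU and $\tanh$ penalties cannot be essentially reduced even by adaptive algorithms (Proposition 1).

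The $\tanh$ penalty gives a guarantee that does not mention the weights at all. Its complexity shows that the factor $\log n$ in Theorem 1(b) is necessary.

**Theorem 3 (The Sigmoid).** Let $f=\tanh$, let $OPT=\inf_w\|f(Xw)-y\|_2^2$, and fix a sufficiently large constant $C$. For $d\ge4$, $\varepsilon\le1/8$ and $n\ge d/\varepsilon$, the worst-case number of queries a design needs to guarantee
$$\|f(X\hat w)-y\|_2^2\le C\cdot OPT+\varepsilon\|y\|_2^2$$
with probability $9/10$ is $\tilde\Theta\left(\frac d\varepsilon\log\frac{\varepsilon n}d\right)$. No function of $n$, $d$ and $\varepsilon$ bounds the number of leverage score samples needed.

### 1.2 Related Work

Gajjar et al. [2] obtained (1) with $\tilde O(d/\varepsilon^2)$ samples. Li and Tai [3] achieved $C=1+\varepsilon$ at that cost and proved a matching lower bound for one specially chosen $f$. In, Li, Tai and Wu [4] treat unknown $f$ and prove lower bounds for $\ell_p$ loss with $p>2$. These papers fix the additive term and take the worst case over Lipschitz $f$. We work with constant $C$ and treat each pair $(f,\phi)$ separately. Proposition 1 adapts the hidden-label instance of [1], using a spherical code as [4] does.

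The closest sampling results concern objectives $\sum_i g(\langle x_i,w\rangle-y_i)$, where the label is inside the non-linearity. For the bounded Tukey loss, Clarkson, Wang and Woodruff [5] and Musco et al. [6] split a vector into a few large entries and a remainder of small norm, and we do the same. The geometric scales in the proof of Theorem 3 follow the $\Omega(d\log n)$ sensitivity bound of [6]. Jambulapati et al. [7] obtain near-linear sparsifiers under a growth condition that excludes bounded losses.

Algorithm 1 uses the volumetric spanners of Hazan and Karnin [8], built by a determinant argument as in [9]. Removing sparse certificates repeatedly and sampling what is left is an idea from graph sparsification [10, 11]. Our analysis uses perceptron-based covers [12] and symmetrization with a margin [13]. The resulting inequality has the form of the optimistic rates of [14], from which the first row of the table can also be derived.

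## 2 Preliminaries

**Notation.** The rows of $X$ are $x_1,\dots,x_n$, and $X_T$ is the submatrix with rows in $T$. Norms are Euclidean, and $f$ and $\phi$ act entrywise. The letter $c$ denotes positive absolute constants. Inside asymptotic notation and sample size bounds, $\log x$ means $\ln(2+x)$. A tilde hides factors polylogarithmic in the bound itself. We often use that $\phi(t)\le\max(\phi(a),\phi(b))$ for $t$ between $a$ and $b$.

**Importance Sampling.** To take $m$ samples from a distribution $p$ on rows, we draw $m$ independent indices. For each drawn index $i$, we add the row $e_i^T/\sqrt{mp_i}$ to a sampling matrix $S$.

Leverage score sampling uses $p_i=\tau_i(X)/\operatorname{rank}(X)$, where $\tau_i(X)=x_i^T(X^TX)^+x_i$. With $m\ge cd\log d$ such samples, with probability $39/40$,

$$\|Xu\|^2\le2\|SXu\|^2\quad\text{for all }u.\tag{2}$$

See [16, Theorem 17].

**Layers.** Our design orders the rows using the following fact.

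**Lemma 1 (Volumetric Spanner).** Any set of more than $2d$ rows has a subset $T$ of size $2d$ such that every other row in the set equals $X_T^T\alpha$ for some $\|\alpha\|\le1$.

Apply Lemma 1 to all rows, remove the resulting set $T_1$, and repeat. This splits $[n]$ into *layers* $T_1,T_2,\dots$, all of size $2d$ except possibly the last. Each layer represents every row of every later layer with coefficients of norm at most $1$.

**Tools for the Hard Instances.** We need a low-rank matrix close to the identity, and a supply of flat chords of $f$.

**Lemma 2.** For every integer $J\ge1$ and $\eta\in(0,1]$, there is a $J\times J$ matrix $G$ of rank $O(\eta^{-2}\log(\eta^2J))$ with unit diagonal and all other entries in $[-\eta,\eta]$.

**Lemma 3.** Let $f$ have $q$ monotone pieces, let $a<b$, and let $0\le r\le(b-a)/(2q)$. Then some interval $[t,t+r]\subseteq[a,b]$ satisfies $|f(t+r)-f(t)|\le|f(b)-f(a)|$.

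All three lemmas are proved in the Appendix.

## 3 Main Result

We first describe the design. It samples the row in position $i$ of the layer order at a rate proportional to $1/i$, up to a constant factor.

---

**Algorithm 1: Layered Sampling for Single Neuron Models**

**input:** $X$, $f$, $\phi$, query access to $y$, and a multiple $m$ of $2d$.

1. List the rows layer by layer.
2. Let $V_0$ be the first $m$ rows. For $j=1,\dots,H=\lceil\log_2(n/m)\rceil$, let $V_j$ be the rows in positions $(2^{j-1}m,2^jm]$. If $n\le m$, set $V_0=[n]$ and $H=0$.
3. Form $S$ from the rows $e_i^T$ with $i\in V_0$, together with $m$ samples from the uniform distribution on each of $V_1,\dots,V_H$.
4. Query $y$ to obtain $Sy$.
5. **return** any $\hat w$ with $F(\hat w)\le2\inf_wF(w)$, where
$$F(w)=\|S(f(Xw)-y)\|^2+\|S\phi(Xw)\|^2+\|\phi(Xw)\|^2.$$

---

The algorithm makes at most $m(H+1)$ queries. For Theorem 2(b) we use the same step 5 with a leverage score sampling matrix. The Appendix checks that $\hat w$ exists.

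Fix $w^*$. For a weight vector $w$, write $t_i=\langle x_i,w\rangle$, $t_i^*=\langle x_i,w^*\rangle$ and $D_i=D^+(t_i,t_i^*)$. For a set of rows $V$, define

$$E_V(w)=\sum_{i\in V}D_i^2,\qquad \hat E_V(w)=\sum_{i\in V}(S^TS)_{ii}D_i^2,\qquad\Phi_V(w)=\sum_{i\in V}(\phi(t_i)+\phi(t_i^*))^2 .$$

We omit $V$ when it is $[n]$. By the triangle inequality,

$$\|f(X\hat w)-y\|^2\le2E(\hat w)+2\operatorname{cost}(w^*).\tag{3}$$

So the upper bounds reduce to bounding $E(\hat w)$. Its sampled version is easy to control.

**Claim 1.** Let $B>\operatorname{cost}(w^*)$. For either sampling scheme, $\hat E(\hat w)+\Phi(\hat w)\le480B$ with probability at least $19/20$.

*Proof.* Since $\mathbb E F(w^*)\le2B$, Markov's inequality gives $F(w^*)\le40B$ with probability $19/20$. In that case $F(\hat w)\le80B$. We also have
$$D_i\le|f(t_i)-y_i|+|f(t_i^*)-y_i|+\phi(t_i)+\phi(t_i^*).$$
Cauchy–Schwarz then gives $\hat E(\hat w)+\Phi(\hat w)\le4(F(\hat w)+F(w^*))\le480B$. ∎

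The lower bounds for designs all use the next claim.

**Claim 2.** Let $\Gamma$ be a set of rows divided into $s$ cells of $N$ rows each. For $\sigma\in\{0,1\}^s$, let $y^\sigma$ be a label vector that does not depend on $\sigma$ outside $\Gamma$. Suppose that on the $\ell$-th cell it is constant, and takes one of two values at distance $\Delta$ according to $\sigma_\ell$. If a design makes at most $s/20$ queries in $\Gamma$ in expectation, then for some $\sigma$ its squared error is at least $sN\Delta^2/8$ with probability at least $9/20$.

*Proof.* Draw $\sigma$ uniformly. With probability at least $9/10$, at least $s/2$ cells receive no query. Condition on such an outcome of the design's coins and on the bits of the queried cells. The output is now fixed.

Pair each setting of the remaining bits with its complement. The two label vectors are at squared distance at least $sN\Delta^2/2$, so the output has squared error at least $sN\Delta^2/8$ on one of them. The error is therefore this large with probability at least $9/20$, and averaging gives a single $\sigma$. ∎

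### 3.1 Concentration Bounds

The main step is to pass from $\hat E$ to $E$. For layered sampling, we control the error in each block using the error in the block before it.

**Lemma 4.** Fix $R>0$ and $\delta\in(0,1/2)$. In each of the two settings below, with probability at least $1-\delta$,

$$E_V(w)\le864\left(\hat E_V(w)+\Phi_V(w)\right)+R/4\qquad\text{for all }w\in W .$$

**(a)** $S$ comes from Algorithm 1 with $m\ge c\kappa^2d\log^2(q\kappa d/\delta)$. Here $V=V_j$ for some $j\ge1$, and $W=\{w:E_{V_{j-1}}(w)\le R\}$.

**(b)** $S$ consists of $m\ge c\kappa_{\rm lev}^2d\log^2(\kappa_{\rm lev}d/\delta)$ leverage score samples. Here $V=[n]$ and $W=\{w:L^2\|X(w-w^*)\|^2\le2\kappa_{\rm lev}^2R\}$, where $L=\sup_{a\ne b}D^-(a,b)/|a-b|$ is assumed positive and finite.

The proof is in the Appendix. In setting (a), the previous block contains many layers, so $w-w^*$ causes little error on one of them. On that layer, $X(w-w^*)$ is a sparse vector plus a short vector, and these two vectors determine all later rows. The sparse part may be arbitrarily large. Piecewise monotonicity lets us count its possible effects anyway.

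### 3.2 Proof of Main Result

*Proof of Theorem 1(a).* We place one group of rows on a steep chord of $f$ and all other groups on flat chords. The groups share most of their dimensions, and the design does not know which group is the steep one.

Since $1\le A\sqrt k<\kappa(f,A\phi)$, some $a,b,a',b'$ violate the inequality of Definition 1 for the penalty $A\phi$ and the constant $A\sqrt k$. In particular, $a'\neq b'$. Put $\Delta=|f(a)-f(b)|$ and $M=\max(1,|a-b|/|a'-b'|)$. With $D^+$ defined from $\phi$, the violation gives

$$\phi(a)+\phi(b)<\frac\Delta A,\qquad D^+(a',b')<\frac{\Delta}{A\sqrt k\,M}.\tag{4}$$

*The matrix.* Let $J=\lfloor kM^2\rfloor$ and let $d\ge2J$. Take $G$ from Lemma 2 with $\eta=1/(2qM)$. Its rank $r$ satisfies $1\le r\le J$ and $r=O(q^2M^2\log k)$. Let $s=\lfloor d/(2r)\rfloor\ge d/(4r)$.

Index the rows by $(j,\ell)\in[J]\times[s]$, and consider the space of vectors

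$$z_{j\ell}=u_j+v^{(\ell)}_j,\qquad u\in\mathbb R^J,\quad v^{(1)},\dots,v^{(s)}\in\operatorname{colspan}(G).$$

Its dimension is at most $J+rs\le d$, so it is the column span of a matrix $X$ with $d$ columns. The number of rows is $n=Js\le d^2$, and
$$n\ge\frac{kM^2d}{8r}=\Omega\left(\frac{kd}{q^2\log k}\right).$$

*The labels.* Suppose a design makes at most $n/20$ queries. Then some group $\Gamma=\{j^*\}\times[s]$ receives at most $s/20$ queries in expectation.

Let $g_j=(b-a)G_{jj^*}$. For $j\ne j^*$ we have $|g_j|\le|a'-b'|/(2q)$. By Lemma 3 we can choose $u_j$ so that $u_j$ and $u_j+g_j$ lie between $a'$ and $b'$, and
$$|f(u_j+g_j)-f(u_j)|\le|f(a')-f(b')| .$$
Set $u_{j^*}=a$. For each $\sigma\in\{0,1\}^s$ there is a vector $w^\sigma$ with $(Xw^\sigma)_{j\ell}=u_j+\sigma_\ell g_j$. On $\Gamma$ this equals $a$ or $b$ according to $\sigma_\ell$. Let $y^\sigma$ equal $f(Xw^\sigma)$ on $\Gamma$, and let $y^\sigma_{j\ell}=f(u_j)$ elsewhere.

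*The contradiction.* By (4), a row of $\Gamma$ contributes at most $\Delta^2/A^2$ to $\operatorname{cost}(w^\sigma)$. Every other row contributes at most $D^+(a',b')^2$. Hence
$$C\cdot\operatorname{cost}(w^\sigma)\le C\left(\frac{s\Delta^2}{A^2}+\frac{Js\Delta^2}{A^2kM^2}\right)\le\frac{2s\Delta^2}{25}<\frac{s\Delta^2}8 .$$
By Claim 2 with $N=1$, the design does not achieve $(C,\phi)$. ∎

*Proof of Theorem 1(b).* Take $m=\Theta(\kappa^2d\log^2(q\kappa d\log n))$ with a sufficiently large constant. Fix $B>\operatorname{cost}(w^*)$ and let $Z=864\cdot480B$. Write
$$E_j=E_{V_j}(\hat w),\qquad Z_j=864\left(\hat E_{V_j}(\hat w)+\Phi_{V_j}(\hat w)\right).$$
By Claim 1, $\sum_jZ_j\le Z$ with probability $19/20$. Since $V_0$ is read in full, $E_0\le Z_0$. If $H=0$, this already gives $E(\hat w)\le Z$.

Otherwise, apply Lemma 4(a) to every $j\in[H]$ and every $R$ in the grid $\{2Z\cdot2^{-i}:0\le i\le H\}$, with $\delta=1/(20H(H+1))$. These events and that of Claim 1 hold together with probability $9/10$.

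We show by induction that $E_j\le2Z$. Suppose $E_{j-1}\le2Z$, and let $R$ be the smallest grid value with $R\ge E_{j-1}$. Then $R\le2Z$ and $R\le2E_{j-1}+Z/H$. Lemma 4 gives $E_j\le Z_j+R/4\le2Z$, which completes the induction. It also gives
$$E_j\le Z_j+\frac{E_{j-1}}2+\frac Z{4H}.$$
Summing over $j$ yields $E(\hat w)\le Z+E(\hat w)/2+Z/4$, so $E(\hat w)\le5Z/2$.

By (3), the error is at most $C_0B$ with probability $9/10$. The algorithm does not depend on $B$, so we may let $B$ decrease to $\operatorname{cost}(w^*)$. ∎

### 3.3 Leverage Score Sampling

*Proof of Theorem 2(a).* As in (4), there are $a\neq b$ and $a'\neq b'$ with
$$\phi(a)+\phi(b)<\frac\Delta A,\qquad D^+(a',b')<\frac\Delta{A\sqrt k\,|\rho|},$$
where $\Delta=|f(a)-f(b)|$ and $\rho=(b-a)/(b'-a')$. Choose positive integers $N,N'$ with $k\rho^2/2\le N'/N\le k\rho^2$, and let $s=d-1$.

The column span of $X$ is parametrized by $u,u'\in\mathbb R$ and $v\in\mathbb R^s$. For each $\ell\in[s]$, there are $N$ rows with value $u+\rho v_\ell$ and $N'$ rows with value $u'+v_\ell$. Let $\Gamma$ be the set of rows of the first kind.

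This space has dimension $d$. It is the orthogonal sum of three parts: the span of the indicator of $\Gamma$, the span of the indicator of its complement, and the subspace where $u=u'=0$ and $\sum_\ell v_\ell=0$. Every vector in the last part has a fraction $N\rho^2/(N\rho^2+N')\le2/k$ of its squared norm on $\Gamma$. So the leverage scores on $\Gamma$ sum to at most $1+2d/k$, and $m$ samples hit $\Gamma$ at most $m(1/d+2/k)$ times in expectation.

Let $w^\sigma$ correspond to $u=a$, $u'=a'$ and $v_\ell=\sigma_\ell(b'-a')$. Let $y^\sigma$ equal $f(Xw^\sigma)$ on $\Gamma$ and $f(a')$ elsewhere. Then
$$C\cdot\operatorname{cost}(w^\sigma)\le C\left(\frac{sN\Delta^2}{A^2}+\frac{sN'\Delta^2}{A^2k\rho^2}\right)<\frac{sN\Delta^2}8 .$$
Claim 2 forces $m(1/d+2/k)>s/20$. ∎

*Proof of Theorem 2(b).* Let $L$ be as in Lemma 4(b), and fix $B>\operatorname{cost}(w^*)$. If $L\le0$, then $E\le4\Phi$ and Claim 1 gives $E(\hat w)=O(B)$.

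Otherwise, Definition 1 gives $L|a'-b'|\le\kappa_{\rm lev}D^+(a',b')$ for all $a',b'$, so $L$ is finite. Put $R=480B$. By (2) and Claim 1,
$$L^2\|X(\hat w-w^*)\|^2\le2\kappa_{\rm lev}^2\hat E(\hat w)\le2\kappa_{\rm lev}^2R .$$
Lemma 4(b) with $\delta=1/40$ then gives $E(\hat w)=O(B)$. The total failure probability is at most $1/10$. We conclude from (3) as before. ∎

## 4 Worked Examples

We now apply the theorems to non-linearities considered in [1]. Let $0<\varepsilon<1$. If $f$ is $L$-Lipschitz and $\phi(t)=\sqrt\varepsilon L|t|$, then $D^-(a,b)\le L|a-b|$ and $D^+(a,b)\ge\sqrt\varepsilon L|a-b|$. So $\kappa_{\rm lev}\le1/\sqrt\varepsilon$, which recovers (1).

**Example 1 (ReLU and absolute value).** Let $\phi(t)=\sqrt\varepsilon\,t_-$. For the ReLU we have $t=f(t)-t_-$, and for the absolute value we have $t=f(t)-2t_-$. In both cases $D^+(a,b)\ge\frac{\sqrt\varepsilon}2|a-b|$, so $\kappa_{\rm lev}\le2/\sqrt\varepsilon$. In particular, $\tilde O(d)$ leverage score samples compete, with no additive error, against any $w^*$ that is non-negative on the data.

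**Example 2 (Sigmoid).** Let $f=\tanh$, let $t_0=\frac14\ln\frac1\varepsilon$, and let $\phi(t)=\sqrt\varepsilon\cdot\mathbf 1\{|t|>t_0\}$. Since $D^-(a,b)\le\min(2,|a-b|)$, the left side in Definition 1 is at most $\min(2,|a'-b'|)$.

On $[-t_0,t_0]$ we have $f'\ge e^{-2t_0}=\sqrt\varepsilon$. So $D^+(a',b')\ge\sqrt\varepsilon|a'-b'|$ if both points lie in this interval, and $D^+(a',b')\ge\sqrt\varepsilon$ otherwise. Hence $\kappa\le2/\sqrt\varepsilon$.

**Example 3 (Exponential).** Let $f(t)=e^t-1$, and suppose $\phi(t)=o(e^t)$ as $t\to+\infty$. For any $A$ and $k$, the pairs $(t,t+1)$ and $(0,1)$ satisfy (4) with $M=1$ once $t$ is large. Taking $k=d/2$ in the proof of Theorem 1(a) gives a lower bound of $\Omega(d^2/\log d)$. The good empirical results for this non-linearity in [1] therefore have no near-linear worst-case counterpart with a penalty negligible compared to $f$.

Adaptivity does not lead to essentially smaller penalties for the ReLU or the sigmoid.

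**Proposition 1.** There are absolute constants $c_1,c_2>0$ such that the following holds for every integer $J\ge10$ and every $d\ge c_1\log J$. Suppose a possibly adaptive algorithm achieves $(C,\phi)$ with at most $c_2Jd/\log J$ queries on all matrices with $d$ columns and at most $Jd$ rows. Then for every $t>0$,

$$\phi(t)^2+J\phi(-t)^2\ge\frac{t^2}{4C}\ \text{ if $f$ is the ReLU},\qquad\phi(\pm t)^2+4e^{-2t}\ge\frac1{4CJ}\ \text{ if }f=\tanh .$$

For example, take a budget of $d/\varepsilon$ and constant $C$. For the ReLU, at every $t$ either $\phi(t)$ is comparable to the label $t$ itself, or $\phi(-t)^2=\Omega(\varepsilon t^2/\log\frac1\varepsilon)$. For $\tanh$, we need $\phi(t)^2=\Omega(\varepsilon/\log\frac1\varepsilon)$ beyond a threshold of order $\log\frac1\varepsilon$.

*Proof.* Take $G$ from Lemma 2 with $\eta=1/3$. Let $X$ be block diagonal with $s=\Theta(d/\log J)$ blocks of $J$ rows, padded with zero columns. Each block spans the columns of $G$ and the all-ones vector. In each block, mark an independent uniformly random row $j^*$.

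- For the ReLU, label the marked row $t$ and the others $0$. The vector with entries $\frac32t(G_{jj^*}-\frac13)$ equals $t$ at $j^*$ and lies in $[-t,0]$ elsewhere. Its cost is at most $\phi(t)^2+J\phi(-t)^2$ per block. Put $\Delta=t$.
- For $\tanh$, fix a sign. Label the marked row $0$ and the others $\pm1$. The vector with entries $\pm\frac34t(1-G_{jj^*})$ vanishes at $j^*$ and has magnitude in $[t/2,t]$ elsewhere. Its cost is at most $J(\phi(\pm t)^2+4e^{-2t})$ per block. Put $\Delta=1$.

Call a block *solved* if the squared error on it is below $\Delta^2/2$. A fixed output solves a block for at most one position of the mark. For small $c_2$ there are at most $sJ/100$ queries, so at most $s/10$ blocks receive more than $J/10$ queries.

Fix a block, the algorithm's coins and the other marks. Consider the run in which every query to this block returns the unmarked label. Suppose the true run solves the block with at most $J/10$ queries to it. Then either the mark is among the first $J/10$ rows of the block queried in the unmarked run, or the two runs coincide. This has probability at most $1/10+1/J\le1/5$.

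So at most $0.3s$ blocks are solved in expectation. With probability at least $0.4$, half the blocks are unsolved and the error is at least $s\Delta^2/4$. Hence $C$ times the bound on the cost per block is at least $\Delta^2/4$. ∎

*Proof of Theorem 3.* For the upper bound, use Example 2 with $\varepsilon'=\varepsilon/c$ for a large constant $c$. Then $t_0\ge1$, so $\phi(t)^2\le2\varepsilon'\tanh^2t$ and
$$\|\phi(Xw^*)\|^2\le4\varepsilon'\left(\|f(Xw^*)-y\|^2+\|y\|^2\right).$$
Apply Theorem 1(b) to any $w^*$ with loss at most $OPT+\varepsilon'\|y\|^2$.

For the lower bound, set
$$s=d-3,\qquad J=\lfloor1/(8\varepsilon)\rfloor,\qquad N=\lceil8C\rceil+1,\qquad H=1+\lfloor\log_N(\varepsilon n/d)\rfloor .$$
Let $\beta>0$ be small. For $0\le g<H$, $j\in[J]$ and $\ell\in[s]$, include $N^g$ copies of the row $\beta^{2g}(1,j,j^2,e_\ell)$. This uses at most $2JsN^{H-1}\le n$ rows. The remaining rows and their labels are zero.

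Group the nonzero rows by $(g,j)$. If a design makes at most $HJs/20$ queries, then some group $\Gamma$, with index $(g^*,j^*)$, receives at most $s/20$ in expectation. For $\sigma\in\{\pm1\}^s$, choose $w^\sigma$ so that its value on row $(g,j,\ell)$ is
$$\beta^{2(g-g^*)-1}\left(2(j-j^*)^2+\sigma_\ell\right).$$
As $\beta\to0$, the $\tanh$ of this value tends to $0$ if $g>g^*$. If $g\le g^*$, it tends to $1$ for $j\ne j^*$ and to $\sigma_\ell$ for $j=j^*$.

Let $y^\sigma$ be this limit, except that the groups $(g,j^*)$ with $g<g^*$ get label $0$. Then $y^\sigma$ depends on $\sigma$ only in $\Gamma$. The loss of $w^\sigma$ tends to $s\sum_{g<g^*}N^g<sN^{g^*}/(8C)$. There are finitely many triples $(g^*,j^*,\sigma)$, so for all small enough $\beta$ and all such triples,
$$C\cdot OPT+\varepsilon\|y^\sigma\|^2\le\frac{sN^{g^*}}8+2\varepsilon JsN^{g^*}<\frac{sN^{g^*}}2 .$$
By Claim 2 with $\Delta=2$, the design fails. So more than $HJs/20=\Omega(\frac d\varepsilon\log\frac{\varepsilon n}d)$ queries are needed.

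Finally, take $n$ large enough that $H\ge2$. Rows with $g\ge1$ have leverage score at most $\beta^4$. For any given number of leverage score samples, a small enough $\beta$ makes Claim 2 apply to a group with $g^*=1$. ∎

## 5 Discussion and Future Work

Piecewise monotonicity cannot be dropped from Theorem 1(b). Take $f=\sin$ and $\phi(t)=\sqrt\varepsilon\cdot\mathbf 1\{t\ne0\}$, so that $\kappa\le2/\sqrt\varepsilon$. Let $d=1$, and let the entries of $X$ be rationally independent. By Kronecker's theorem, $\sin(Xw)$ comes arbitrarily close to every $y\in\{\pm1\}^n$. Claim 2 then shows that more than $n/20$ queries are needed whenever $C\varepsilon<1/2$.

Our results have several limits.

- The general lower bound is for designs. We treat adaptive algorithms only for the ReLU and the sigmoid.
- Theorem 1(a) requires $d\ge2\lfloor kM^2\rfloor$, where $M$ is the length ratio of the two witnessing chords. When $\kappa=\infty$, it shows that the complexity is superlinear in $d$ but does not give the rate.
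- We have not determined how the complexity of each pair $(f,\phi)$ grows as $C$ approaches $1$.
- As in [1], we count labels and do not bound the time needed to solve the non-convex fitting problem.

## Appendix

*Proof of Lemma 1.* Work in the span of the given rows, which we may assume is nonzero. Choose $T$ of size $2d$ to maximize $\det(X_T^TX_T)$. Fix a row $i\notin T$ and let $T'=T\cup\{i\}$.

Deleting row $j$ from $T'$ multiplies the determinant by $1-\tau_j(X_{T'})$. By maximality, $i$ has the smallest leverage score in $T'$, so $\tau_i(X_{T'})\le d/(2d+1)<1/2$. By the Sherman–Morrison formula, this score equals $\nu/(1+\nu)$, where $\nu=x_i^T(X_T^TX_T)^{-1}x_i$. So $\nu<1$. The vector $\alpha=X_T(X_T^TX_T)^{-1}x_i$ satisfies $X_T^T\alpha=x_i$ and $\|\alpha\|^2=\nu$. ∎

*Proof of Lemma 2.* The Garnaev–Gluskin theorem [15] states that for $1\le r\le J$, some subspace of $\mathbb R^J$ of dimension at most $r$ comes within $\ell_\infty$ distance $c\sqrt{\ln(eJ/r)/r}$ of every Euclidean unit vector. This distance is at most $\eta/2$ for some $r=O(\eta^{-2}\log(\eta^2J))$. If that $r$ exceeds $J$, take $G=I$. Otherwise, approximate each $e_j$ in the subspace and divide the approximation by its $j$-th entry, which is at least $1/2$. Use these vectors as the columns of $G$. ∎

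*Proof of Lemma 3.* Suppose that $r>0$ and no such interval exists. By continuity, after possibly negating $f$, we have $f(t+r)-f(t)>|f(b)-f(a)|$ for all $t\in[a,b-r]$. Let $k=\lfloor(b-a)/r\rfloor\ge2q$. For $1\le j\le k$,
$$f(a+jr)>\max(f(a),f(b)),\qquad f(b-jr)<\min(f(a),f(b)).$$
In particular $a+kr\ne b$, so these $2k$ points interlace:
$$b-kr<a+r<b-(k-1)r<\dots<b-r<a+kr .$$
The values of $f$ on them alternate between low and high. A monotone piece thus contains at most two of the points. This gives $k\le q$, a contradiction. ∎

*Existence of $\hat w$.* Only the case $\inf F=0$ needs an argument. Let $F(w_k)\to0$. If $D^-\le0$ everywhere, then $|f|\le\phi$, so $Sy=0$ and $F(0)=0$.

Otherwise fix $a,b$ with $D^-(a,b)>0$. For every sampled row $i$, we have $D^+(\langle x_i,w_k\rangle,\langle x_i,w_l\rangle)\to0$ as $k,l\to\infty$. Since $\kappa<\infty$, Definition 1 shows that $\langle x_i,w_k\rangle$ is a Cauchy sequence. The sampled rows span the row space, always in Algorithm 1 and under (2) for leverage score sampling. So $Xw_k$ converges to some $Xw$, and $F(w)=0$ by lower semicontinuity. ∎

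Lemma 4 rests on a covering bound and a symmetrization bound. Let $I$ be an index set, and let $P_i\subseteq\mathbb R$ for $i\in I$. We say that $Y\subseteq I$ *fits* a vector $z\in\mathbb R^I$ if
$$\{i:z_i\in P_i\}\subseteq Y\subseteq\{i:\operatorname{dist}(z_i,P_i)<1\}.$$

**Lemma 5.** Let $m\ge2d$, $|I|\le2m$ and $h\ge1$.

**(a)** Let $U$ be a union of $\lambda$ layers, and suppose all rows in $I$ lie in later layers. Suppose each $P_i$ is a union of at most $2q$ intervals. Then $(qm)^{O(h)}$ sets suffice to fit all vectors $X_Iu$ with $\sum_{j\in U}\min(1,\langle x_j,u\rangle^2)\le\lambda h$.

**(b)** Let $\|\alpha_i\|\le1$ for $i\in I$, and let the $P_i$ be arbitrary. Then $m^{O(h)}$ sets suffice to fit all vectors $(\langle\alpha_i,u\rangle)_{i\in I}$ with $\|u\|^2\le h$.

*Proof.* If $\|z-z'\|_\infty\le1/3$, then $\{i:\operatorname{dist}(z_i',P_i)\le1/3\}$ fits $z$. We use this in both parts.

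For (b), start from $u'=0$. While some $i$ has $|\langle\alpha_i,u-u'\rangle|>1/3$, add $\pm\alpha_i/3$ to $u'$, with the sign of that inner product. Each step reduces $\|u-u'\|^2$ by more than $2/9-1/9$. The process therefore stops within $9h$ steps, at one of at most $(4m+1)^{9h}$ vectors.

For (a), call a layer $T\subseteq U$ *good* for $u$ if $\sum_{j\in T}\min(1,\langle x_j,u\rangle^2)\le2h$. First fix $T$, and consider the vectors $u$ for which it is good. Write $X_Tu=v+\xi$, where $v$ holds the entries of magnitude above $1$. Then $v$ has at most $2h$ nonzero entries and $\|\xi\|^2\le2h$.

By Lemma 1, $\langle x_i,u\rangle=\langle\alpha_i,v+\xi\rangle$ with $\|\alpha_i\|\le1$. The process from (b) replaces $\xi$ by one of at most $(4m+1)^{18h}$ vectors $\xi'$, and the set
$$\{i:\operatorname{dist}(\langle\alpha_i,v+\xi'\rangle,P_i)\le1/3\}$$
fits $X_Iu$. There are at most $(2d+1)^{2h}$ possible supports for $v$. Given $\xi'$ and the support, this set is determined by the signs of at most $8qm$ affine functions of at most $2h$ variables. These have at most $(16qm+1)^{2h}$ sign patterns, counting zeros. So $(qm)^{O(h)}$ sets suffice for one layer.

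It remains to show that few layers are needed. Which sets fit $X_Iu$ depends only on a nested pair of subsets of $I$. It is therefore enough to handle at most $3^{2m}$ representative vectors $u$. By Markov's inequality, at least half the layers are good for each representative. So some layer is good for at least half the representatives. Remove those and repeat. After $O(m)$ layers none remain. ∎

**Lemma 6.** Let $p$ be a distribution on a finite set, and let $I_w\subseteq O_w$ be subsets indexed by $w\in W$. Suppose that for every set $I$ of at most $2m$ points there is a family of at most $\mathcal N$ subsets such that, for each $w$, some member lies between $I_w\cap I$ and $O_w\cap I$. Let $\hat p$ be the empirical distribution of $m$ independent draws. Then with probability at least $1-\delta$,
$$p(I_w)\le8\hat p(O_w)+\frac{12\ln(2\mathcal N/\delta)}m\qquad\text{for all }w\in W .$$

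*Proof.* Let $\gamma=12\ln(2\mathcal N/\delta)>8$, and suppose $w$ violates the bound. By Chebyshev's inequality, a second sample of size $m$ has at least $mp(I_w)/2$ draws in $I_w$ with probability at least $1/2$.

In that case, consider the family for the union of the two samples. Some member contains $k_1$ draws of the first sample and $k_2>4k_1+\gamma/2$ draws of the second. Condition on the pooled draws, so that their split into two samples is uniformly random. For a fixed member containing $k>\gamma/2$ draws, Hoeffding's inequality for sampling without replacement gives $\Pr[k_1<k/5]\le e^{-0.18k}$. The probability of a violation is thus at most $2\mathcal Ne^{-0.09\gamma}\le\delta$. ∎

*Proof of Lemma 4.* Let $p$ be the sampling distribution on $V$. Put $K=4\kappa^2d$ and $\Lambda=\log(qm)$ in setting (a). Put $K=4\kappa_{\rm lev}^2d$ and $\Lambda=\log m$ in setting (b). Rows with $p_i=0$ are zero rows and have $D_i=0$, so we ignore them.

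*Step 1: Levels.* Let $\Delta_i=|f(t_i)-f(t_i^*)|$. The rows with $\Delta_i\le8(\phi(t_i)+\phi(t_i^*))$ contribute at most $81\Phi_V$ to $E_V$.

Every other row has a *level*: the integer power of two $\theta$ for which $4\theta_i\le\Delta_i<8\theta_i$, where $\theta_i=\theta\sqrt{p_i}$. Such a row has $\phi(t_i)+\phi(t_i^*)<\theta_i$ and $D_i\le9\theta_i$. For a fixed $\theta$, define
$$P_i=\{t:|f(t)-f(t_i^*)|\ge4\theta_i,\ \phi(t)\le\theta_i\},\qquad Q_i=\{t:|f(t)-f(t_i^*)|\le\theta_i,\ \phi(t)\le\theta_i\}.$$
These sets do not depend on $w$, and they have three properties.

1. A row of level $\theta$ has $t_i\in P_i$ and $t_i^*\in Q_i$.
2. If $t_i\notin Q_i$, then $D_i>\theta_i$.
3. If $t\in P_i$ and $t'\in Q_i$, then $D^-(t,t')\ge\theta_i$.

*Step 2: Covering one level.* Let $h=KR/\theta^2$. We show that one of two alternatives holds. Either no $w\in W$ has a row of level $\theta$, or $h\ge1$ and Lemma 6 applies to
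$$I_w=\{i:t_i\in P_i\},\qquad O_w=\{i:t_i\notin Q_i\}$$
with $\ln\mathcal N=O(h\Lambda)$.

In setting (a), $\theta_i=\theta/\sqrt{|V_j|}$ for all $i$. Each $P_i$ is a union of at most $2q$ intervals, because $\{\phi\le\theta_i\}$ is an interval. Let $r=\min_{i\in V_j}\operatorname{dist}(P_i,Q_i)$. If $r=\infty$, then by property 1 no row has level $\theta$. Also $r>0$, because $P_i$ and $Q_i$ lie in disjoint finite unions of closed intervals.

Apply Definition 1 to pairs from property 3 whose distance tends to $r$. For every row $i'\in[n]$ this gives
$$\frac\theta{\sqrt{|V_j|}}\min\left(1,\frac{|t_{i'}-t_{i'}^*|}r\right)\le\kappa D_{i'} .$$
The block $V_{j-1}$ is a union of some number $\lambda$ of full layers, and $|V_j|\le2|V_{j-1}|=4d\lambda$. So for $w\in W$, the vector $u=(w-w^*)/r$ satisfies
$$\sum_{i'\in V_{j-1}}\min(1,\langle x_{i'},u\rangle^2)\le\frac{\kappa^2R|V_j|}{\theta^2}\le\lambda h .$$
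If $h<1$, then some layer $T\subseteq V_{j-1}$ has $\|X_Tu\|<1$. Lemma 1 gives $|t_i-t_i^*|<r$ on $V_j$, so no row has level $\theta$. If $h\ge1$, apply Lemma 5(a) to the sets $(P_i-t_i^*)/r$. A fitting set lies between $I_w\cap I$ and $O_w\cap I$, since $\operatorname{dist}(t_i,P_i)<r$ implies $t_i\notin Q_i$.

In setting (b), everything depends only on the column span of $X$. We may therefore replace $d$ by the rank and assume orthonormal columns, so that $p_i=\|x_i\|^2/d$. Property 3 gives $\operatorname{dist}(P_i,Q_i)\ge\theta_i/L$. Put $\alpha_i=x_i/\|x_i\|$ and $u=L\sqrt d\,(w-w^*)/\theta$. Then
$$t_i-t_i^*=\frac{\theta_i}L\langle\alpha_i,u\rangle,\qquad\|u\|^2\le h .$$
If $h<1$, again no row has level $\theta$. If $h\ge1$, apply Lemma 5(b) to the sets $L(P_i-t_i^*)/\theta_i$.

*Step 3: Summing over levels.* The rows whose level satisfies $\theta^2\le R/648$ contribute at most $\frac{81R}{648}\sum_ip_i=R/8$ in total. By Step 2, only the $O(\log K)$ levels with $R/648<\theta^2\le KR$ remain.

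Apply Lemma 6 to each of them with failure probability $\delta/O(\log K)$. By properties 1 and 2, for all $w\in W$ the rows of level $\theta$ contribute at most
$$81\theta^2p(I_w)\le648\,\theta^2\,\hat p\left(\{i:D_i^2/p_i>\theta^2\}\right)+O\left(\frac{KR(\Lambda+\log(K/\delta))}m\right).$$
The levels are powers of two, so $\sum_\theta\theta^2\mathbf 1\{x>\theta^2\}\le4x/3$ for every $x\ge0$. The first terms therefore sum to at most $864\hat E_V(w)$. The second terms sum to
$$O\left(\frac{KR\log K\,(\Lambda+\log(K/\delta))}m\right),$$
which is at most $R/8$ by the assumption on $m$. Adding all contributions proves the lemma. ∎
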